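# OPTIMAL SPHERICAL TRANSLATIONS FOR THE SHAPE ANALYSIS OF TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The product-spherical shape dissimilarity (PSSD) removes the location of a trajectory, and keeps its orientation, by rotating its center to a reference point. Curvature makes the removal imperfect: sliding a trajectory without turning it changes its measured shape. We call the largest rate of this change the *drift*, and ask whether another notion of spherical translation drifts less. For centers in a cap of radius $r$ in $\mathcal S^d$, $d\ge2$, the PSSD has drift $\tan(r/2)$. We prove that this is optimal in every dimension when $r\le\pi/2$, and for every $r<\pi$ when $d\notin\{3,7,15,31,63,127\}$. For $d=3,7$, the optimum beyond the hemisphere is exactly $1$. In the other four dimensions we determine it within a factor $1+\sqrt2$. The main step is a sharp quantitative form of the non-parallelizability of spheres: outside these six dimensions, every clutching map of the tangent bundle has Lipschitz constant at least $2$. We also find the least drift of measures that need not come from a translation, and give a reference-free formula that is optimal among kernel measures on the whole sphere.

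## 1 INTRODUCTION

Many trajectories on spheres have a meaningful orientation. A composition of energy sources moving toward coal should be distinguished from one moving toward renewables, wherever the two start. For such data, Anonymous (2027) introduced the PSSD, which removes location and scale but deliberately retains rotation. Location is removed by a family of *reference-based spherical translations* that obey the same composition rule as Euclidean translations. Many other families of rotations obey this rule. Is the chosen family the best one?

It is known that transport to a reference point, also used by Su et al. (2014), distorts comparisons far from that point (Zhang et al., 2016). Listing (2013) computed the upper bound $\tan(r/2)$ for this transport. Das & Snášel (2026) proved holonomy lower bounds for transported means, up to constant factors. On the topological side, a continuous choice of frames on all of $\mathcal S^d$ exists only for $d=1,3,7$ (Bott & Milnor, 1958; Kervaire, 1958), and related obstructions arise for canonicalization in machine learning (Dym et al., 2024). Neither obstruction gives a rate on a cap, where continuous frames always exist. Sharp Lipschitz bounds are known for self-maps of spheres of even degree (Olivier, 1966), for Hopf fibrations and Hopf vector fields (DeTurck et al., 2013), and for the division algebra multiplications (Wen, 2014). Olivier's argument covers our problem in even dimensions. In odd dimensions, however, a Hopf field has covariant derivative of norm $1$ everywhere, so no argument about a single vector field can give a bound above $1$. The tangent bundle is also stably trivial, so its stable characteristic classes vanish.

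We obtain sharp lower bounds by treating all the vector fields of a frame together. A translation that beat the PSSD would produce a large family of nowhere vanishing vector fields on the sphere. Stiefel–Whitney classes and $K$-theory show that this family cannot exist.

**Contributions.** Our results are as follows.

- We determine the least drift of a spherical translation on every cap, except on caps larger than a hemisphere in four dimensions. The product-sphere problem reduces to this case (Theorems 1 and 3).
- We prove that the standard clutching map of $T\mathcal S^d$ minimizes the Lipschitz constant for all $d\ge2$ outside six dimensions (Theorem 2). To our knowledge, this is new for odd $d$.
- We show that the PSSD is optimal among *all* measures that treat concentric trajectories correctly if and only if $r\le\pi/3$ (Theorem 4).
- We give a closed-form measure with drift $1/\sqrt2$ on the whole product sphere, and prove that no kernel measure does better (Theorem 5).

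## 2 PRELIMINARY ON SPHERICAL SHAPE ANALYSIS

Let $\mathcal{PS}=\mathcal S^{d_1}\times\dots\times\mathcal S^{d_L}$ be a product of finite-dimensional unit spheres. A *trajectory* is a nonconstant continuous map $f:[0,1]\to\mathcal{PS}$ each of whose components lies in an open hemisphere. Its Fréchet center $\bar f$ is unique (Afsari, 2011). We write
$$F_f=\frac{\operatorname{Log}_{\bar f}f(\cdot)}{\|\operatorname{Log}_{\bar f}f(\cdot)\|_{L^2}}\in L^2([0,1],T_{\bar f}\mathcal{PS}).$$
Centers range over a product $\Omega$ of closed caps, with midpoints $\mu=(\mu_1,\dots,\mu_L)$ and radii $r_l\in(0,\pi]$. The angle between unit vectors is denoted by $\angle$. We set $(a\otimes b)v=\langle b,v\rangle a$ and $a\wedge b=a\otimes b-b\otimes a$.

For a piecewise smooth path $\gamma$ from $x$ to $y$, let $P_\gamma$ be the rotation obtained by solving $Q'=(\gamma'\wedge\gamma)Q$, $Q(0)=I$, in each factor. It sends $x$ to $y$ and acts on $T_x\mathcal{PS}$ by parallel transport. Thus $P_\gamma f$ is $f$ slid along $\gamma$ without turning. For a shortest geodesic, $P_\gamma$ is the rotation $\operatorname{Exp}(y\ominus x)$ of Anonymous (2027).

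**Definition 1.** *A pseudometric $D$ on trajectories with centers in $\Omega$ is* faithful *if $D(f,g)=\angle(F_f,F_g)$ whenever $\bar f=\bar g$. Its* drift *is*
$$\kappa(D)=\sup_{f,\gamma}\frac{D(f,P_\gamma f)}{\operatorname{len}(\gamma)},$$
*where $\gamma$ ranges over nonconstant paths in $\Omega$ starting at $\bar f$.*

The Euclidean shape dissimilarity is faithful and has drift zero. On a sphere, the drift measures how much of a change of location is reported as a change of shape.

**Definition 2.** *A* translation rule *assigns to each $x\in\Omega$ an element $R_x\in\prod_lO(d_l+1)$ with $R_xx=\mu$. Its measure is*
$$D_R(f,g)=\angle(R_{\bar f}F_f,\,R_{\bar g}F_g).$$

No regularity in $x$ is assumed, and every $D_R$ is faithful. Suppose that componentwise isometries $\mathcal T_{x\to y}$ send $x$ to $y$ and satisfy $\mathcal T_{y\to z}\mathcal T_{x\to y}=\mathcal T_{x\to z}$. Then $\mathcal T_{x\to y}=R_y^{-1}R_x$ with $R_x=\mathcal T_{x\to\mu}$, so Definition 2 covers every such family. The PSSD is $D_{R^0}$, where $R^0_x=\operatorname{Exp}(\mu\ominus x)$.

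The next result is derived in Appendix B. Its constant $\tan(r/2)$ is the one computed by Listing (2013).

**Proposition 1.** *The drift of $D_R$ is the least $\kappa$ such that*
$$\angle(R_xv,\,R_yP_\gamma v)\le\kappa\operatorname{len}(\gamma)\tag{1}$$
*for all paths $\gamma$ in $\Omega$ from $x$ to $y$ and all unit $v\in T_x\mathcal{PS}$. On a cap of radius $r<\pi$ in $\mathcal S^d$, the PSSD has drift $\tan(r/2)$ if $d\ge2$, and drift zero if $d=1$.*

For a smooth rule, the drift is therefore the supremum of the operator norm of the connection form in the frame $R_x^{-1}$.

## 3 OPTIMAL SPHERICAL TRANSLATION

### 3.1 Translations on a Sphere

Let $\kappa_d(r)$ be the infimum of $\kappa(D_R)$ over all translation rules on a cap of radius $r$ in $\mathcal S^d$. Our main result is the following, with proof in Appendix D.

**Theorem 1.** *Let $d\ge2$ and $0<r<\pi$.*

1. *If $r\le\pi/2$, then $\kappa_d(r)=\tan(r/2)$.*
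2. *If $r>\pi/2$ and $d\notin\{3,7,15,31,63,127\}$, then $\kappa_d(r)=\tan(r/2)$.*
3. *If $r>\pi/2$ and $d\in\{3,7\}$, then $\kappa_d(r)=1$. This value is attained by quaternion or octonion multiplication.*
4. *If $r>\pi/2$ and $d\in\{15,31,63,127\}$, then $(\sqrt2-1)\tan(r/2)\le\kappa_d(r)\le\tan(r/2)$.*

In the first two cases, no redesign of the translation improves on the PSSD. In the second case this includes its exact rate of divergence near the antipode of the reference point.

The second case rests on a statement about matrix-valued maps. Given a continuous $A:\mathcal S^{d-1}\to O(d)$, take two copies of $\mathbb B^d\times\mathbb R^d$, where $\mathbb B^d$ is the closed unit ball. Glue each boundary point $(z,v)$ of the first copy to $(z,A(z)v)$ in the second. We call $A$ a *clutching map of $T\mathcal S^d$* if the resulting bundle is isomorphic to $T\mathcal S^d$. Put
$$\operatorname{Lip}(A)=\sup_{|v|=1}\ \sup_{z\ne z'}\frac{\angle(A(z)v,A(z')v)}{\angle(z,z')}.$$
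For smooth $A$, this is the largest operator norm of a derivative of $A$ in a unit direction.

**Theorem 2.** *Let $d\ge2$ and $d\notin\{3,7,15,31,63,127\}$. Every clutching map $A$ of $T\mathcal S^d$ satisfies $\operatorname{Lip}(A)\ge2$. Equality holds for $A(z)=I-2z\otimes z$.*

The theorem fails for $d=3,7$, where $A$ can be constant. Non-parallelizability directly gives only $\operatorname{Lip}(A)\ge1$, which is the bound behind the fourth case of Theorem 1.

Theorem 2 also shows that replacing parallel transport by another connection cannot reduce the curvature that causes the drift.

**Corollary 1.** *For $d$ as in Theorem 2, the curvature $\mathcal R$ of any metric connection on $T\mathcal S^d$ satisfies $\sup_{|u|=|w|=1}\|\mathcal R(u,w)\|_{\rm op}\ge1$. The Levi-Civita connection attains equality.*

For comparison, Listing (2013, Corollary 2.5 and the discussion following it) gives the bound $1/6$ for nontrivial Hermitian bundles on spheres. His sharp bound $1/2$ requires stable nontriviality, which fails for $T\mathcal S^d$.

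### 3.2 Translations on a Product Sphere

On a product sphere, the rotation applied to one component may depend on the centers of all the others. This freedom does not help. Set $\kappa_1(r)=0$.

**Theorem 3.** *If all $r_l<\pi$, the infimum of the drift over translation rules on $\Omega$ is $\max_l\kappa_{d_l}(r_l)$.*

In particular, the PSSD is an optimal translation-based measure on every product of caps that are no larger than hemispheres.

## 4 EXTENSIONS BEYOND TRANSLATIONS

Throughout this section, at least one factor has dimension $d_l\ge2$. The proofs are in Appendix D.

### 4.1 Extension to All Faithful Measures

A measure need not move all trajectories to a common center. Dropping that requirement makes the drift bounded.

**Theorem 4.** *Let $r=\max\{r_l:d_l\ge2\}$. The least drift of a faithful pseudometric is*
$$\begin{cases}\tan(r/2),&r\le\pi/3,\\ 1/\sqrt3,&r\ge\pi/3.\end{cases}$$
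*The first value is attained by the PSSD. The second is attained by*
$$D_{\rm path}(f,g)=\inf_{\gamma:\bar f\to\bar g}\Big\{\frac{\operatorname{len}(\gamma)}{\sqrt3}+\angle(P_\gamma F_f,F_g)\Big\}.\tag{2}$$

Formula (2) is a variant of the bundle distances of Solórzano (2010) and Zhang et al. (2016). Here $1/\sqrt3$ is the smallest weight on location for which detours never shorten the distance between concentric trajectories.

### 4.2 A Reference-Free Measure in Closed Form

Evaluating (2) requires an optimization over paths. The PSSD is easier to use because it is a *kernel measure*: it has the form $\angle(\Psi(f),\Psi(g))$ for a map $\Psi$ into the unit sphere of a Hilbert space. The following measure has the same form and needs no reference point.

**Definition 3.** *With $x=\bar f$, $y=\bar g$, $F=F_f$ and $G=F_g$, set*
$$D_{\rm ker}(f,g)=\arccos\Big\{\frac12\sum_{l=1}^L\int_0^1\big[(1+\langle x_l,y_l\rangle)\langle F_l,G_l\rangle-\langle F_l,y_l\rangle\langle x_l,G_l\rangle\big]\,du\Big\}.$$

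Equivalently, transport $F_l$ directly from $x_l$ to $y_l$, and weight its inner product with $G_l$ by $\cos^2(\angle(x_l,y_l)/2)$.

**Theorem 5.** *$D_{\rm ker}$ is a faithful kernel measure with drift $1/\sqrt2$. When $\Omega=\mathcal{PS}$, every faithful kernel measure has drift at least $1/\sqrt2$.*

## 5 COMPARISON OF MEASURES

Table 1 evaluates the formulas above. Two of its rows use $\cos r=m^{-1/2}$. This is the smallest cap containing all square-root compositions with $m$ parts, and $m=6$ and $m=111$ correspond to the energy and mortality data of Anonymous (2027).

Table 1: Drift on a cap of radius $r$.

| Cap | PSSD | $D_{\rm ker}$ | Least possible |
|---|---|---|---|
| $r=\pi/4$ | 0.414 | 0.707 | 0.414 |
| $m=6$ | 0.648 | 0.707 | 0.577 |
| $m=111$ | 0.909 | 0.707 | 0.577 |
| $r=3\pi/4$ | 2.414 | 0.707 | 0.577 |

The measure $D_{\rm ker}$ has smaller drift than the PSSD exactly when $\cos r<1/3$. Drift is a worst-case criterion, and the improvement has a cost. The PSSD vanishes along its own translations, whereas on a single sphere $D_{\rm ker}$ responds to every slide at the same rate. We make no claim about classification accuracy.

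## 6 CONCLUSION

The reference-based translation of the PSSD has the least possible drift on all caps up to a hemisphere, and on all caps outside six dimensions. Division algebras improve on it in dimensions $3$ and $7$. Beyond radius $\pi/3$, measures that do not come from translations improve on it in every dimension $d\ge2$. We have not determined whether Theorem 2 holds for $d=15,31,63,127$, and the exact value of $\kappa_d(r)$ for $r>\pi/2$ remains open in those dimensions.

## REPRODUCIBILITY STATEMENT

No result depends on data or on computer calculation. All proofs are in Appendices B–D.

## A APPENDIX SUMMARY

- Appendix B proves Proposition 1 and a holonomy bound used for Theorem 4.
- Appendix C develops the topological tools for Theorem 2.
- Appendix D proves Theorems 1–5 and Corollary 1.

## B DERIVATION FOR THE DRIFT

**Proof of Proposition 1.**

**Part I.** For a unit $v\in T_x\mathcal{PS}$, define the test trajectory $f_{x,v}(u)=\exp_x((u-\frac12)v)$. It has center $x$ and normalized logarithm $\sqrt{12}(u-\frac12)v$. Moreover, $P_\gamma f_{x,v}=f_{y,P_\gamma v}$. Hence drift at most $\kappa$ implies (1).

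Conversely, (1) gives $\langle R_xv,R_yP_\gamma v\rangle\ge|v|^2\cos\theta$ for all tangent vectors $v$, where $\theta=\min\{\pi,\kappa\operatorname{len}(\gamma)\}$. Setting $v=F_f(u)$ and integrating gives $D_R(f,P_\gamma f)\le\theta$.

**Part II.** On a single sphere, identify $\mu^\perp$ with $\mathbb R^d$ and write $x=\cos\rho\,\mu+\sin\rho\,z$ with $z\in\mathcal S^{d-1}$. Let $V$ be a tangent field along $x(t)$ and put $w=R^0_xV$. Then
$$V=w-\langle w,z\rangle\big((1-\cos\rho)z+\sin\rho\,\mu\big).$$
Differentiating and discarding the component along $x$ shows that $V$ is parallel exactly when
$$w'=(1-\cos\rho)\,(z'\wedge z)\,w.\tag{3}$$
At $x=\mu$, the right side is read as zero. Since $|x'|\ge\sin\rho\,|z'|$, we obtain $|w'|\le\tan(\rho/2)|x'||w|$. Integration gives (1) with $\kappa=\tan(r/2)$.

For $d\ge2$, this rate is attained at $w=z$ when $x$ moves along the boundary of the cap. For $d=1$, we have $w'=0$, and $R^0$ extends to the whole circle with drift zero. □

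The next lemma applies the known isoholonomic inequality for pure quantum states (see Sönnerborn, 2024, Section 4.1) to spinors. We include a full proof.

**Lemma 1.** *If $\gamma$ is a loop of length $\ell$ in $\mathcal S^d$, then $\angle(v,P_\gamma v)\le\ell/\sqrt3$ for every unit $v$.*

**Proof.** We may assume $\ell<\sqrt3\pi$. Parametrize the loop as $x(t)$, $t\in[0,1]$, at constant speed. Choose Hermitian Clifford matrices $C(w)$, linear in $w\in\mathbb R^{d+1}$, with $C(w)^2=|w|^2I$. Let $U$ be the unitary solution of $U'=\frac12C(x')C(x)U$ with $U(0)=I$. Since $[\frac12C(x')C(x),C(w)]=C((x'\wedge x)w)$, we have
$$U(t)C(w)U(t)^*=C(Q(t)w),\qquad Q(1)=P_\gamma.\tag{4}$$

In particular, $U(1)$ commutes with $C(x(0))$. Each eigenvalue $e^{i\phi}$ of $U(1)$, with $|\phi|\le\pi$, therefore has a unit eigenvector $\psi_0$ satisfying $C(x(0))\psi_0=\pm\psi_0$. For $\psi=U\psi_0$, we get $C(x)\psi=\pm\psi$ and $\psi'=\pm\frac12C(x')\psi$. Thus $|\psi'|=\ell/2$. Also $\psi'\perp\psi$, because $C(x')$ anticommutes with $C(x)$.

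Expand $\psi(t)=\sum_jc_je^{i\omega_jt}$ with $\omega_j=\phi+2\pi j$. Under the probability weights $|c_j|^2$, the frequencies have mean $0$ and second moment $\ell^2/4$. Let $\omega_-\le0\le\omega_+$ be consecutive frequencies. Averaging $(\omega_j-\omega_-)(\omega_j-\omega_+)\ge0$ gives
$$\ell^2/4\ge|\phi|(2\pi-|\phi|).$$
As $\ell<\sqrt3\pi$, this forces $|\phi|<\pi/2$, and hence $\ell^2/4\ge3\phi^2$. By (4), each eigenvalue of $P_\gamma$ is a ratio of two eigenvalues of $U(1)$. All rotation angles of $P_\gamma$ are therefore at most $\ell/\sqrt3$. □

## C COINCIDENCE CLASSES

We use the following classical facts.

**(F1)** A map $\varphi:\mathcal S^n\to\mathcal S^n$ of even degree, $n\ge1$, satisfies $\varphi(z)=\varphi(-z)$ for some $z$. Otherwise, normalizing $\varphi(z)-t\varphi(-z)$ would deform it to an odd map, and odd maps have odd degree by Borsuk's theorem.

**(F2)** If $d+1=2^{4p+q}$ with $0\le q\le3$, then $\mathcal S^d$ has at most $8p+2^q-1$ pointwise independent vector fields (Adams, 1962).

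**(F3)** Let $\xi$ be the tautological line bundle on $\mathbb{RP}^j$. In complex $K$-theory, $\xi_{\mathbb C}^2=1$, and $1-\xi_{\mathbb C}$ has order $2^{\lfloor j/2\rfloor}$ (Adams, 1962).

**(F4)** For $k\le N$ and $\lambda\in\mathbb Z_{\ge0}^k$, put
$$\mathsf P_\lambda(y_1,\dots,y_N)=\sum_{w\in S_N/S_{N-k}}w\Big(y_1^{\lambda_1}\cdots y_k^{\lambda_k}\prod_{i\le k,\ i<l\le N}\frac{y_i+y_l}{y_i-y_l}\Big).$$
For strictly decreasing positive $\lambda$, this is Schur's $P$-function. For the staircase $\delta=(k,k-1,\dots,1)$, it equals the Schur polynomial $s_\delta$ (Macdonald, 1995, Chapter III, §8).

We next use the equivariant diagonal construction from Borsuk–Ulam theory (see Conner & Floyd, 1964). Let $V$ be the manifold of orthonormal $m$-frames in $\mathbb R^d$. Let a closed subgroup $G\subset O(m)$ act on the right, and put $X=V/G$. Consider the closed manifold
$$B=(\mathcal S^j\times V\times V)/(\mathbb Z_2\times G),$$
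where $G$ acts diagonally and $\mathbb Z_2$ acts by $(z,v,v')\mapsto(-z,v',v)$. The diagonal $\Delta=\{v=v'\}$ is a copy of $\mathbb{RP}^j\times X$. The swap negates its normal directions, so its normal bundle is
$$\nu=\xi\otimes(TV/G).$$

We work in mod 2 cohomology, or in $K$-theory when $\nu$ is complex. The Thom class of $\nu$ gives a class $[\Delta]$ on $B$. This class vanishes on $B\setminus\Delta$ and restricts on $\Delta$ to the Euler class of $\nu$. For a continuous $A:\mathcal S^j\to O(d)$, define
$$\Gamma_A([z],[v])=[z,A(z)v,A(-z)v],\qquad e(A)=\Gamma_A^*[\Delta].$$
The class $e(A)$ on $\mathbb{RP}^j\times X$ has three properties.

**(E1)** It vanishes on the complement of $Y_A=\{([z],[v]):A(z)v=A(-z)v\}$.

**(E2)** If $A$ is homotopic to the constant $I$, it is the Euler class of $\nu$.

**(E3)** If $z\mapsto A(z)v_0$ is null-homotopic in $V$, the mod 2 class restricts on $\mathbb{RP}^j\times\{[v_0]\}$ to $w_1(\xi)^{\dim V}$.

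The first holds because $Y_A=\Gamma_A^{-1}(\Delta)$. The second follows from homotopy invariance. For the third, the restriction of $\Gamma_A$ is homotopic to a map $[z]\mapsto[z,v_1,v_1]$, along which $\nu$ is a sum of $\dim V$ copies of $\xi$.

**Lemma 2.** *Let $d=2N+1$ with $N$ odd, and let $k=2b$ with $2\le k<N$. Suppose that $A:\mathcal S^j\to SO(d)$ is null-homotopic and that $\dim\ker(A(z)-A(-z))<2k$ for all $z$. Then $2^{\lfloor j/2\rfloor}$ divides*
$$2^{\,b-1+k(k+1)/2}\,s_\delta(1^N),\qquad\delta=(k,\dots,1),$$
*where $1^N$ denotes $N$ arguments equal to one.*

**Proof.**

**Part I: reduction to an Euler characteristic.** Take $m=2k$ and $G=SO(2)^k$. Then $X$ is the space of ordered $k$-tuples of mutually orthogonal oriented planes in $\mathbb R^{2N+1}$, which is a complex flag manifold. Since $TV/G\cong TX\oplus\mathbb R^k$, the bundle $\nu=\xi_{\mathbb C}\otimes(TX\oplus\mathbb C^b)$ is complex.

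By hypothesis, $Y_A$ is empty. Using (E1), (E2) and $\xi_{\mathbb C}(1-\xi_{\mathbb C})=-(1-\xi_{\mathbb C})$, we get
$$0=\sum_p(-1)^p\Lambda^p\nu^*=2^{b-1}(1-\xi_{\mathbb C})\otimes\sum_p\Lambda^pT^*X.$$
Because $X$ has only even-dimensional cells, $K(\mathbb{RP}^j\times X)=K(\mathbb{RP}^j)\otimes K(X)$.

Regard the $i$th oriented plane as a complex line bundle $H_i$, and put
$$W=\prod_{i=1}^kH_i(H_i+H_i^{-1})^{k-i}.$$
Apply the homomorphism $K(X)\to\mathbb Z$ given by the holomorphic Euler characteristic $E\mapsto\chi(X,E\otimes W)$. By (F3), $2^{\lfloor j/2\rfloor}$ divides $2^{b-1}\chi$, where
$$\chi=\chi\Big(X,\,W\otimes\sum_p\Lambda^pT^*X\Big).$$

**Part II: evaluation of $\chi$.** Let $t_1,\dots,t_N$ be the standard characters of the maximal torus of $SO(2N+1)$, and set $y_i=t_i+t_i^{-1}$. The formula of Atiyah & Bott (1968) expresses the equivariant Euler characteristic as a sum over fixed points. Each term is the character of the fiber divided by $\prod_\omega(1-\omega^{-1})$, where $\omega$ runs over the tangent weights.

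The fixed points are the ordered choices of $k$ coordinate planes, with orientations. At the standard one, $H_i$ has weight $t_i$, and the tangent weights are $t_i$ and $t_it_l^{\pm1}$ for $i\le k$ and $i<l\le N$. Its contribution is
$$\prod_{i\le k}\Big(t_i\,\frac{t_i+1}{t_i-1}\;y_i^{k-i}\prod_{l>i}\frac{y_i+y_l}{y_i-y_l}\Big).$$
The other contributions arise by permuting and inverting the $t_i$. Summing over inversions replaces $t_i(t_i+1)/(t_i-1)$ by $y_i+2$. The total is therefore a linear combination of the $\mathsf P_\lambda(y)$ with $\lambda_i\in\{k-i,k-i+1\}$, in which $\mathsf P_\delta$ has coefficient one.

Terms with two equal entries vanish, because $\mathsf P_\lambda$ is alternating in $\lambda$. Terms with $\lambda_k=0$ also vanish. Indeed, summing first over the choice of the $k$th variable, among the $M=N-k+1$ that remain, gives the factor
$$\sum_{i=1}^M\prod_{l\ne i}\frac{y_i+y_l}{y_i-y_l}=\frac{1-(-1)^M}{2}=0.$$
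Here we have relabeled those variables, and $M$ is even. The first equality is the residue theorem for $(2\zeta)^{-1}\prod_l(\zeta+y_l)/(\zeta-y_l)$.

If $\lambda_k=1$ and the entries are distinct, then $\lambda=\delta$. By (F4), the equivariant Euler characteristic is thus $s_\delta(y)$. Setting every $t_i=1$ gives $\chi=s_\delta(2,\dots,2)=2^{k(k+1)/2}s_\delta(1^N)$. □

## D PROOFS OF MAIN RESULTS

**Proof of Theorem 2.** The map $I-2z\otimes z$ is the transition map between the frames obtained by transport from the two poles. Its derivative in a unit direction $u$ is $-2(u\otimes z+z\otimes u)$, which has norm $2$.

For the lower bound, put $n=d-1$ and suppose that $\operatorname{Lip}(A)<2$. After multiplying by a constant matrix, we may assume that $A$ takes values in $SO(d)$. For a unit vector $v$, the degree of $z\mapsto A(z)v$ is the Euler number of $T\mathcal S^d$, up to sign. It is $\pm2$ for even $d$ and $0$ for odd $d$.

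**Part I: coincidences give vector fields.** For $z\in\mathcal S^n$ and $v\in\mathbb R^d$, define a section $\sigma_{z,v}$ of the clutched bundle. On the first ball, it is the constant $v$. At the point $ty$ of the second ball, where $|y|=1$ and $0\le t\le1$, it is
$$t\,A(y)v+(1-t)\,\frac{A(z)v+A(-z)v}{2}.$$
Through a fixed bundle isomorphism, $\sigma_{z,v}$ is a vector field on $\mathcal S^d$. It is jointly continuous, even in $z$, and linear in $v$.

Let $K_z=\ker(A(z)-A(-z))$, and let $v\in K_z$ be a unit vector. Every $y$ is within $\pi/2$ of $z$ or of $-z$. Hence $\angle(A(y)v,A(z)v)<\pi$, as in the argument of Olivier (1966). Consequently,
$$\sigma_{z,v}\text{ vanishes nowhere whenever }0\ne v\in K_z.\tag{5}$$

**Part II: $d$ is odd.** If $d$ were even, (F1) would give some $K_z\ne0$. Then (5) would contradict the hairy ball theorem.

**Part III: $d+1$ is a power of two.** Apply Appendix C with $j=n$, $V=\mathcal S^n$ and $G=\{\pm1\}$. Write
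$$H^*(\mathbb{RP}^n\times\mathbb{RP}^n;\mathbb Z_2)=\mathbb Z_2[\alpha,\beta]/(\alpha^{n+1},\beta^{n+1}).$$
Here $\alpha=w_1(\xi)$ comes from the variable $[z]$, and $\beta=w_1(\eta)$ comes from the tautological bundle $\eta$ in the variable $[v]$. The map $z\mapsto A(z)v_0$ has degree zero, so it is null-homotopic. By (E3), $e(A)\equiv\alpha^n$ modulo $\beta$. Therefore
$$\beta^ne(A)=\alpha^n\beta^n\ne0.\tag{6}$$

Let $\mathcal U$ be the set of $([z],[v])$ for which $\sigma_{z,v}$ vanishes nowhere. This set is open, and it contains $Y_A$ by (5). On $\mathcal U$, normalize $\sigma_{z,v}$ to a map $\hat\sigma_{z,v}:\mathcal S^d\to\mathcal S^d$. Since $\hat\sigma_{z,v}(p)\perp p$, this map is homotopic to the identity. The formula
$$(([z],[v]),p)\longmapsto v\otimes\hat\sigma_{z,v}(p)$$
does not depend on the signs of $z$ and $v$. It defines a fiberwise map from $\mathcal U\times\mathcal S^d$ to the sphere bundle of $\eta\otimes\mathbb R^{d+1}$, of degree $\pm1$ on every fiber. This adapts the classical link between vector fields and fiber homotopy triviality (Atiyah, 1961).

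Such a map pulls the mod 2 Thom class back to the Thom class. Stiefel–Whitney classes are determined by the Steenrod squares of the Thom class, so $(1+\beta)^{d+1}=1$ on $\mathcal U$. Let $2^a$ be the largest power of two dividing $d+1$. Since $\binom{d+1}{2^a}$ is odd, $\beta^{2^a}$ vanishes on $\mathcal U$.

Suppose that $2^a\le n$. Then $\beta^n$ vanishes on $\mathcal U$, while $e(A)$ vanishes on the complement of $Y_A$. These two open sets cover the space, so $\beta^ne(A)=0$. This contradicts (6). Hence $2^a\ge d$, and so $d+1=2^a$.

**Part IV: $a\le7$.** Suppose that $a\ge8$. Set $N=2^{a-1}-1$, $b=\lceil a/2\rceil$ and $k=2b$.

By (5) and linearity in $v$, a basis of $K_z$ gives pointwise independent vector fields. By (F2), $\dim K_z\le2a$ for even $a$, and $\dim K_z\le2a+1$ for odd $a$. Moreover, $K_z$ is the fixed space of $A(z)^{-1}A(-z)\in SO(d)$, so its dimension is odd. In both cases, $\dim K_z<2k$.

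The restriction of $A$ to an equator $\mathcal S^{2N-1}$ is null-homotopic, because it extends over a hemisphere. Writing $\operatorname{ord}_2$ for the 2-adic valuation, Lemma 2 gives
$$N-1\le b-1+b(2b+1)+\operatorname{ord}_2s_\delta(1^N).\tag{7}$$

The hook-content formula (Macdonald, 1995, Chapter I, §3) states that $s_\delta(1^N)=\prod(N+c)/h$. The product is over the cells of $\delta$, where $c$ is the content and $h$ is the hook length. All hook lengths of a staircase are odd. Its $b$ diagonal hooks have contents $-(2i-1),\dots,2i-1$ for $i=1,\dots,b$. Since $N+1=2^{a-1}>2b$, the $i$th diagonal hook contributes
$$\operatorname{ord}_2\prod_{l=-2i}^{2i-2}(2^{a-1}+l)=a-1+\operatorname{ord}_2\big((2i)!\big)+\operatorname{ord}_2\big((2i-2)!\big)\le a+4i-4.$$
Summing gives $\operatorname{ord}_2s_\delta(1^N)\le b(a+2b-2)$. Inequality (7) now implies
$$2^{a-1}-1\le b(a+4b).$$
For $a=8$, this reads $127\le96$. For $a\ge9$, the right side is at most $(a+1)(3a+2)/2$, which is less than $2^{a-1}-1$. Both cases are impossible.

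Parts II–IV show that $d\in\{3,7,15,31,63,127\}$, which completes the proof. □

**Proof of Theorem 1.** Proposition 1 gives $\kappa_d(r)\le\tan(r/2)$. For the lower bounds, let $R$ be a rule with finite drift $\kappa$. For a unit $v\in\mu^\perp$, inequality (1) is equivalent to
$$\angle(P_\gamma R_x^{-1}v,\,R_y^{-1}v)\le\kappa\operatorname{len}(\gamma).\tag{8}$$
Combining (8) with (1) for $R^0$ shows that $x\mapsto R^0_xR_x^{-1}v$ is Lipschitz for the path metric of the cap. Hence $R$ is continuous. Parametrize the boundary of the cap by $x(z)=\cos r\,\mu+\sin r\,z$.

**Part I: $r\le\pi/2$.** Fix a unit $v$. The self-map $z\mapsto R^0_{x(z)}R_{x(z)}^{-1}v$ of $\mathcal S^{d-1}$ extends over the cap, so it has degree zero. By (F1), it takes the same value $w$ at some pair $z,-z$.

Choose a half great circle from $z$ to $-z$ in a plane containing $w$, and let $\gamma$ be the corresponding boundary path. Its length is $\pi\sin r$. By (3), parallel transport along $\gamma$, read in the frame $R^0$, rotates this plane through $\pi(1-\cos r)\le\pi$. The left side of (8) therefore equals $\pi(1-\cos r)$. This gives
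$$\kappa\ge\frac{1-\cos r}{\sin r}=\tan(r/2).$$
By restriction, we also have $\kappa_d(r)\ge1$ for all $r\ge\pi/2$.

**Part II: $r>\pi/2$, nonexceptional $d$.** The rule $R$ trivializes $T\mathcal S^d$ over the cap. The rule $R^-_x=\operatorname{Exp}((-\mu)\ominus x)$ trivializes it over the complementary cap, of radius $\pi-r$. Hence
$$A(z)=R^-_{x(z)}R_{x(z)}^{-1}\big|_{\mu^\perp}$$
is a clutching map of $T\mathcal S^d$.

An arc of length $\theta$ in $\mathcal S^{d-1}$ gives a boundary path of length $\theta\sin r$. Along it, a parallel unit vector turns by at most $\kappa\theta\sin r$ in the frame $R$. By (3), applied at $-\mu$, it turns by at most $(1+\cos r)\theta$ in the frame $R^-$. The triangle inequality gives
$$\operatorname{Lip}(A)\le\kappa\sin r+1+\cos r.\tag{9}$$
Theorem 2 now yields $\kappa\sin r\ge1-\cos r$, as required.

**Part III: $d=3,7$.** Identify $\mathbb R^{d+1}$ with the quaternions or octonions so that $\mu=1$. Put $R_xv=x^*v$, where $x^*$ is the conjugate of $x$. This is an isometry sending $x$ to $1$. A parallel unit field satisfies $V'=-\langle V,x'\rangle x$. Thus
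$$(x^*V)'=(x')^*V-\langle V,x'\rangle=\operatorname{Im}\big((x')^*V\big),$$
which has norm at most $|x'|$. The drift is at most $1$, matching the lower bound from Part I.

**Part IV: $d=15,31,63,127$.** If $\operatorname{Lip}(A)<1$, then $A(z)v\ne-A(z_0)v$ for all $z,z_0$ and all unit $v$. The matrices $(1-t)A(z)+tA(z_0)$ are then invertible, so $T\mathcal S^d$ is trivial. This contradicts the Bott–Milnor–Kervaire theorem.

Hence (9) gives $\kappa\ge c:=-\cot r>0$. Part I gives $\kappa\ge1$. The claim follows from
$$\tan(r/2)=c+\sqrt{1+c^2}\le(1+\sqrt2)\max\{1,c\}.\qquad\square$$

**Proof of Corollary 1.** Let $c$ be the supremum in the statement. Trivialize each hemisphere by radial transport for the given connection. In each frame, the connection form has norm at most $c\tan(\pi/4)=c$. This is Listing (2013, Proposition 2.3 and the spherical computation following it), applied to the complexified bundle. The transition map therefore has $\operatorname{Lip}(A)\le2c$, and Theorem 2 gives $c\ge1$. For the Levi-Civita connection, $\mathcal R(u,w)=u\wedge w$, so $c=1$. □

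**Proof of Theorem 3.** Given a rule on $\Omega$, fix every center except the $l$th at its midpoint. The $l$th component of the rule is then a rule on the $l$th cap. Applying (1) to paths and vectors in that factor gives drift at least $\kappa_{d_l}(r_l)$.

Conversely, take $\kappa>\max_l\kappa_{d_l}(r_l)$, and use a rule of drift at most $\kappa$ in each factor. Every component of a tangent vector then turns by at most $\min\{\pi,\kappa\operatorname{len}(\gamma)\}$. Summing the inner products over the components gives (1). □

**Proof of Theorem 4.**

**Part I: lower bound.** In a factor with $d_l\ge2$ and $r_l=r$, let $\gamma$ be a circle of radius $\rho=\min\{r,\pi/3\}$ about $\mu_l$, lying in a great two-sphere. Its length is $2\pi\sin\rho$. By (3), it rotates a unit vector $v$ tangent to that two-sphere through $2\pi(1-\cos\rho)\le\pi$. The trajectories $f_{x,v}$ and $P_\gamma f_{x,v}$ are concentric, so every faithful $D$ assigns them exactly this angle. Hence $\kappa(D)\ge\tan(\rho/2)$.

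**Part II: attainment.** For $r\le\pi/3$, use Proposition 1 and the product argument in the proof of Theorem 3.

In general, reversal and concatenation of paths show that $D_{\rm path}$ is a pseudometric. Its drift is at most $1/\sqrt3$ by definition. If $\bar f=\bar g$ and $\gamma$ is a loop, Lemma 1 applied in each factor gives $\angle(F_f,P_\gamma F_f)\le\operatorname{len}(\gamma)/\sqrt3$. By the triangle inequality, every candidate in (2) is at least $\angle(F_f,F_g)$. The constant loop attains this value, so $D_{\rm path}$ is faithful. □

**Proof of Theorem 5.**

**Part I: construction.** On one sphere, put
$$\Phi_xv=\Big(\frac{v}{\sqrt2},\ \frac{v\wedge x}{2}\Big),\qquad v\perp x,$$
with the Hilbert–Schmidt norm on the second component. Then
$$\langle\Phi_xv,\Phi_yw\rangle=\tfrac12\big[(1+\langle x,y\rangle)\langle v,w\rangle-\langle v,y\rangle\langle x,w\rangle\big].$$
In particular, $\Phi_x$ is a linear isometric embedding. Applying it pointwise to each component of $F_f$ exhibits $D_{\rm ker}$ as a faithful kernel measure.

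For a parallel field, $V'=-\langle V,x'\rangle x$ and $(V\wedge x)'=V\wedge x'$. Thus
$$|(\Phi_xV)'|^2=\tfrac12\langle V,x'\rangle^2+\tfrac12\big(|V|^2|x'|^2-\langle V,x'\rangle^2\big)=\tfrac12|V|^2|x'|^2.$$
Integrating over $u$ and summing over factors gives drift at most $1/\sqrt2$. This rate is attained when the trajectory and the path vary in the same single factor.

**Part II: optimality.** Let $\Psi$ define a faithful kernel measure on $\mathcal{PS}$ with finite drift $\kappa$. Fix a great two-sphere in one factor, and put $\psi(x,v)=\Psi(f_{x,v})$ on its unit tangent bundle. Identify that bundle with $SO(3)$ through the frames $(x,v,x\times v)$.

Let $X_1,X_2,X_3$ generate unit-speed rotations about the three frame vectors. The flow of $X_1$ turns $v$ at fixed $x$, so $\psi$ has speed $1$ along it, by faithfulness. The other two flows slide $v$ along unit-speed geodesics, so $\psi$ has speed at most $\kappa$ along them. In particular, $\psi$ is Lipschitz.

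Faithfulness also gives $\psi(x,-v)=-\psi(x,v)$, so $\psi$ has mean zero for the Haar probability measure. The eigenvalues of $-\sum_iX_i^2$ on $SO(3)$ are $j(j+1)$ for $j=0,1,2,\dots$. Applying the Poincaré inequality to each coordinate of $\psi$ gives
$$2=2\int|\psi|^2\le\int\sum_{i=1}^3|X_i\psi|^2\le1+2\kappa^2.$$
Hence $\kappa\ge1/\sqrt2$. □
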